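# Move-to-Front Ranking and Decentralized Pricing on an On-Demand Service Platform

Claude

*Autonomous unpublished manuscript*

**Abstract.** I consider a platform on which $N$ interchangeable workers set their own hourly prices. Job durations are exponential with a common mean, and customers do not wait. Each customer hires the first worker she can afford from a list of idle workers ordered by the platform. I study the *move-to-front* rule: a worker goes to the top of the list when she finishes a job, and idle workers are sent to the top at random at the same rate. The rule uses neither prices nor information about demand.

For Poisson arrivals and any bounded valuation distribution, each worker can then secure a $1/N$ share of the revenue of optimal centralized dynamic pricing (with one quote per customer), whatever the other workers do. Every Nash equilibrium therefore earns at least the centralized optimum. With a budget-balanced price-matching rule, every equilibrium earns exactly the optimum. The revenue guarantee extends to any finite sequence of customers with exogenous, possibly correlated arrivals, if valuations are independent given public information. Finally, among rankings that ignore prices and demand and remember only the current list, move-to-front is the only one under which no Nash equilibrium falls short of the centralized optimum in any Poisson market.

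**Keywords:** On-Demand Services, Decentralized Pricing, Loss Systems, Strategic Queueing

## 1. Introduction

A service platform can set prices itself or leave them to its workers. A platform that sets prices can manage its workers as one pool of capacity, charging more as fewer of them remain free. A worker who sets her own price weighs a job against her own future earnings, and much of what she gains by staying available is taken from other workers. It is natural to expect that delegating prices costs revenue.

Kamble (2018) studied this competition in a model without queues. He showed that identical workers have no pure equilibrium in static prices when customers choose the cheapest worker. He also showed that an equilibrium exists when workers are ranked and each customer hires the best-ranked available worker she can afford, which he called *best-I-can-afford* (BICA) behavior. He asked how the revenue from decentralized pricing compares with that from centralized pricing.

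This paper answers the question for a platform that chooses the ranking, as it does whenever customers read its listings from the top. Throughout, workers are interchangeable and job durations are exponential with a common mean $1/\mu$. The benchmark is the best dynamic policy that quotes one price to each customer. The following example shows how much the ranking can matter.

***Example.** There are $N$ workers, and jobs last one hour on average. Routine customers pay up to $1$ per hour and arrive extremely often. Premium customers are extremely rare, but pay so much that together they are worth $N+1$ per hour. A central planner charges $1$ while two or more workers are idle, and the premium price otherwise. In the limit she earns $(N-1)+(N+1)=2N$. Now let workers set prices, and show each customer the idle workers in random order. If all workers wait for premium customers, each earns about $(N+1)/N>1$, so none wants routine work. This equilibrium earns about $N+1$, and loses nearly half of the revenue when $N$ is large.*

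The *first* contribution is a ranking that removes such losses entirely. A worker moves to the top of the list when she finishes a job. An idle worker is also moved to the top, at the times of a Poisson process of rate $\mu$. With Poisson arrivals and any bounded valuation distribution, a worker can then use a simple strategy: in position $k$, quote the price that the planner would quote with $k$ idle workers. This earns her at least $1/N$ of the centralized optimum, even if all other workers collude against her. So every Nash equilibrium earns at least the centralized optimum (Theorem 1). The result holds for every $N$ and every load, and needs no regularity assumption.

The *second* contribution is to show that this does not depend on customers overpaying or on demand being stationary. If workers who undercut must finance a price match, each customer pays the lowest quote, and every equilibrium earns exactly the centralized optimum (Theorem 2). The revenue guarantee also holds for any finite sequence of customers with exogenous arrival times, provided that valuations are independent given public information (Theorem 3).

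The *third* contribution is a converse. Consider rankings that ignore prices and demand and whose only memory is the current list. They include fixed quality rankings, longest-idle-first, most-recently-idle-first and random reshuffling. Each such ranking other than move-to-front has, in some Poisson market, a Nash equilibrium that earns less than the centralized optimum (Theorem 4). Within this class, even the rate at which idle workers are promoted is forced.

Section 2 presents the model and the benchmark. Section 3 proves the main result, and Section 4 extends it to general demand. Section 5 proves the converse. Section 6 discusses extensions and limitations.

### 1.1. Related work

The question and the choice model come from Kamble (2018). Banerjee, Hssaine and Kamble (2024) extend BICA to general lexicographic choice and study how display decisions affect equilibrium prices, in a market without random availability. Cachon, Dizdarer and Tsoukalas (2021) compare centralized and decentralized pricing with a large population of servers. They show that a suitable affine fee lets the platform delegate prices without loss. Aouad, Saritac and Yan (2023) study the comparison on dynamic matching platforms. Here the instrument is the display order, the population is finite, and nothing is calibrated to demand.

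The benchmark is the classical problem of pricing or admission control in an Erlang loss system (Miller 1969, Paschalidis and Tsitsiklis 2000). Besbes, Elmachtoub and Sun (2022) and Elmachtoub and Shi (2023) bound the fraction of it that centrally chosen static prices retain.

The closest idea is due to Hassin (1985). He showed that last-come-first-served makes selfish customers behave optimally in the queue of Naor (1969), because the customer in last place imposes no externality. Xu and Shanthikumar (1993) extend this to several servers, and Su and Zenios (2004) to agents who accept or reject offers of varying quality. Scarsini and Shmaya (2024) characterize the queueing regimes that admit an efficient Markov perfect equilibrium for all parameter values. Castro et al. (2021) design dispatch rules for a queue of drivers.

In these models an agent leaves for good once she is served. Workers come back, so under last-come-first-served a worker could take a cheap job just to return at the top. Promoting idle workers at the job completion rate cancels this incentive. The agents here also set prices, and the conclusion covers every equilibrium.

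Mechanisms in which individual guarantees add up to the optimal surplus were developed by Csóka (2021) and by Csóka, Liu, Rodivilov and Teytelboym (2024), using reports and transfers. Csóka (2025) gives prior-free versions. The step from guarantees to equilibria in Theorem 2 is the one used in that work. Move-to-front itself is a classical rule for maintaining lists (McCabe 1965).

## 2. Centralized pricing

There are $N\ge2$ workers. Customers arrive according to a Poisson process of rate $\lambda$, and a customer who is not served at once is lost. Job durations are exponential with mean $1/\mu$, independent of everything else, and not known in advance. Let $\rho=\lambda/\mu$. Service costs are zero.

Each customer has a publicly observed class $x$ and an hourly valuation $v\in[0,\bar v]$. The pairs $(x,v)$ are i.i.d. with an arbitrary distribution. Write $\overline F_x(p)=P(v\ge p\mid x)$. A single class gives fully private valuations, and $x=v$ gives fully observed ones.

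Prices come from a menu $\mathcal P$, which consists of a closed subset of $[0,\bar v]$ and the price $\infty$, meaning that the job is declined. A product with a zero probability factor is zero, even if it involves an infinite price. A job booked at hourly price $p$ is credited with its expected payment $p/\mu$.

A *centralized policy* quotes one price to each customer, as a function of her class and the history. She is served if her valuation is at least that price and some worker is idle. Let $\mathcal R^*$ be the largest long-run revenue rate of such a policy.

For an hourly opportunity cost $d\ge0$, define
$$\varphi_x(d)=\max_{p\in\mathcal P}\overline F_x(p)(p-d),\qquad \Phi(d)=\rho\,\mathrm E[\varphi_x(d)].$$
The maximum is attained because $\overline F_x$ is upper semicontinuous. Let $p_x(d)$ be the largest maximizer. The function $\varphi_x$ is non-increasing and 1-Lipschitz, and $0\le\varphi_x(d)\le(\bar v-d)^+$.

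The following description of the optimum is standard. I include a proof because no regularity is assumed. Set $d_0=\bar v$ and $d_{N+1}=0$, so that $\Phi(d_0)=0$.

**Lemma 1.** *There are numbers $\bar v\ge d_1\ge\dots\ge d_N\ge0$ such that*
$$\Phi(d_k)+(N-k)\,d_{k+1}=Nd_1,\qquad k=0,1,\dots,N.\tag{1}$$
*For any such numbers, $\mathcal R^*=Nd_1$, and it is optimal to quote $p_x(d_n)$ when $n$ workers are idle.*

*Proof.* On the compact convex set $\{\bar v\ge d_1\ge\dots\ge d_N\ge0\}$, define a continuous map $d\mapsto d'$ by
$$(\rho+N)\,d'_k=\big[\rho d_k+\Phi(d_k)\big]-\Phi(d_{k-1})+\big[(N-k)d_{k+1}+(k-1)d_k\big].$$
The functions $\rho d+\Phi(d)$ and $-\Phi(d)$ are non-decreasing. The last bracket lies between $(N-1)d_{k+1}$ and $(N-1)d_k$. Hence $d'_k$ is non-increasing in $k$. Also $d'_k\ge0$ because $\Phi(d_k)\ge\Phi(d_{k-1})$, and $d'_1\le\bar v$ because $\rho d_1+\Phi(d_1)\le\rho\bar v$. By Brouwer's theorem there is a fixed point. It satisfies
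$$\Phi(d_k)-\Phi(d_{k-1})=d_k+(N-k)(d_k-d_{k+1}),\qquad k=1,\dots,N.\tag{2}$$
This says that the left side of (1) does not depend on $k$. At $k=0$ it equals $Nd_1$, so (1) and (2) are equivalent.

Let $h(n)=(d_1+\dots+d_n)/\mu$, where $n$ is the number of idle workers. By the *drift* of a process I mean its conditional expected rate of change. Under any policy, cumulative revenue plus $h(n)$ has drift
$$\rho\,\mathrm E\big[\overline F_x(p)(p-d_n)\big]+(N-n)d_{n+1}\le Nd_1,\tag{3}$$
where the first term is absent if $n=0$. Equality holds when $p=p_x(d_n)$. Since $h$ is bounded, the result follows. ∎

## 3. Decentralized pricing

Now the platform only keeps the idle workers in an ordered list, with position 1 at the top. When a customer arrives, each idle worker observes her class and quotes a price from $\mathcal P$. The customer hires the first worker on the list whose quote is at most $v$, and leaves if there is none.

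The list and all past quotes are public. Strategies may be randomized and may depend on the whole history. Let $R_i(T)$ be worker $i$'s expected earnings from jobs booked by time $T$. Her payoff is $\liminf_{T\to\infty}R_i(T)/T$, and the *revenue* is the sum of the payoffs. A *Nash equilibrium* is a strategy profile in which no worker can raise her payoff by changing her strategy.

**Definition 1 (Move-to-front).** A worker who finishes a job is placed at the top of the list. Each idle worker is moved to the top at the times of an independent Poisson process of rate $\mu$, which are not announced in advance. A hired worker is removed. In each case the other workers keep their relative order.

Equivalently, each worker has a Poisson clock of rate $\mu$ that runs whether she is busy or idle. When it rings, her job ends if she has one, and she goes to the top.

A worker follows the *position strategy* if, in position $k$, she quotes $p_x(d_k)$ to a customer of class $x$. This requires no knowledge of anyone else's price. The following is the main result.

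**Theorem 1.** *In the model of Section 2 with the move-to-front rule, a worker $i$ who follows the position strategy earns*
$$R_i(T)\ge\frac{\mathcal R^*}{N}\,T-\frac{\bar v}{\mu}$$
*for every $T$, every initial list, and every joint strategy of the other workers. Consequently, in every Nash equilibrium each worker's payoff is at least $\mathcal R^*/N$, and the revenue is at least $\mathcal R^*$.*

The proof values the worker in position $k$ as the planner values a $k$th idle worker. The ranking makes her position independent of what the workers below her do. The next lemma shows that the workers above her cannot harm her either. Its middle term is needed only in Section 3.1.

**Lemma 2.** *Let $0\le d\le d'$ and $p=p_x(d)$. For every $q\in\mathcal P$,*
$$\big(\overline F_x(p)-\overline F_x(q)\big)^+(p-d)-\overline F_x(q)(q-p)^++\overline F_x(q)(d'-d)\ \ge\ \varphi_x(d)-\varphi_x(d').\tag{4}$$

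*Proof.* If $p<q$, the left side equals $\varphi_x(d)-\overline F_x(q)(q-d')$, and $\overline F_x(q)(q-d')\le\varphi_x(d')$. If $p\ge q$, the left side equals
$$\overline F_x(q)(d'-d)\ge\overline F_x(p)(d'-d)=\varphi_x(d)-\overline F_x(p)(p-d')\ge\varphi_x(d)-\varphi_x(d').\qquad∎$$

*Proof of Theorem 1.* Give worker $i$ the potential $d_k/\mu$ in position $k$, and $0$ when she is busy. I show that her earnings plus her potential always have drift at least $d_1$.

When she is busy, her potential changes only when her clock rings. It then rises by $d_1/\mu$, so the drift is $d_1$.

When she is in position $k$, there are three contributions.

1. Her own clock sends her to position 1. This contributes $d_1-d_k$.

2. The clocks of the $k-1$ workers above her do not change her position. Each of the other $N-k$ workers is either busy or listed below her. In both cases a ring of that worker's clock pushes her to position $k+1$. This contributes $(N-k)(d_{k+1}-d_k)$.

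3. Suppose a customer of class $x$ arrives. Let $p=p_x(d_k)$, and let $q$ be the lowest quote above her, with $q=\infty$ if $k=1$. Given the class, $v$ is independent of $q$. She is hired if $p\le v<q$, she moves to position $k-1$ if $v\ge q$, and otherwise she stays in position $k$. The expected change in earnings plus potential is
$$\frac1\mu\Big[\big(\overline F_x(p)-\overline F_x(q)\big)^+(p-d_k)+\overline F_x(q)(d_{k-1}-d_k)\Big].$$
By Lemma 2, arrivals contribute at least $\Phi(d_k)-\Phi(d_{k-1})$.

By (2), these contributions add up to at least $d_1=\mathcal R^*/N$. The potential lies in $[0,\bar v/\mu]$, which gives the bound on $R_i(T)$. In an equilibrium each worker could switch to the position strategy, so her payoff is at least $\mathcal R^*/N$. ∎

The next result shows that equilibria exist, and can be taken to be simple. Its continuity assumption holds automatically for a finite menu.

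**Proposition 1.** *Suppose there are finitely many classes and each $\overline F_x$ is continuous on $\mathcal P$. Then move-to-front has a symmetric Nash equilibrium in which the distribution of a worker's quote depends only on her position and the customer's class.*

*Proof.* Let $\sigma_{k,x}$ be the distribution of the quote in position $k$ for class $x$. Let $q_{k,x}$ be the minimum of independent draws from $\sigma_{1,x},\dots,\sigma_{k-1,x}$, with $q_{1,x}=\infty$. For $w\in[0,\bar v]^N$, with $w_0=w_{N+1}=0$, define
$$H_{k,x}(p)=\mathrm E\Big[\big(\overline F_x(p)-\overline F_x(q_{k,x})\big)^+(p-w_k)+\overline F_x(q_{k,x})(w_{k-1}-w_k)\Big].$$
This is jointly continuous in $(p,\sigma,w)$, with the weak topology on $\sigma$. Map $(\sigma,w)$ to the set of pairs $(\sigma',w')$ in which each $\sigma'_{k,x}$ is supported on the maximizers of $H_{k,x}$ and
$$(\rho+N-k+1)\,w'_k=\rho\,\mathrm E\big[w_k+\max_pH_{k,x}(p)\big]+(N-k)w_{k+1}.$$
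Here $w'_k\in[0,\bar v]$, because $w_k+H_{k,x}(p)$ is an average of numbers in $[0,\bar v]$. The correspondence has a closed graph and nonempty convex values, so it has a fixed point (Glicksberg 1952).

At the fixed point, let the other workers use $\sigma$. Give worker $i$ the potential $w_k/\mu$ in position $k$, and $0$ when busy. The drift of her earnings plus potential is $w_1$ when she is busy. In position $k$ it is
$$(w_1-w_k)+(N-k)(w_{k+1}-w_k)+\rho\,\mathrm E[H_{k,x}(p)]\le w_1,$$
with equality if she uses $\sigma$. So $\sigma$ is a best response, and its payoff is $w_1$. ∎

**Example.** Let $N=2$ and $\rho=1$, with private valuations uniform on $[0,1]$. Equation (1) gives $d_1\approx0.116$ and $d_2\approx0.037$, so $\mathcal R^*\approx0.232$. The fixed point equations above have a solution in which the top worker quotes about $0.57$ and the second about $0.32$. The revenue is about $0.269$. It exceeds $\mathcal R^*$ because the second worker serves customers who cannot afford the first, without lowering the price for those who can.

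### 3.1. Customers who pay the lowest quote

The example might suggest that Theorem 1 works by offsetting poor use of capacity with gains from price discrimination. I now remove those gains.

**Definition 2 (Price matching).** The customer states a budget. The first worker on the list whose quote is within the budget is hired and is paid her own quote. The customer pays only the lowest quote on the list. Every worker below the hired one pays $(q-p)^+$ per hour of the job, where $p$ is her quote and $q$ is the lowest quote above her.

The workers' payments telescope to the difference between the hired worker's quote and the lowest quote, so the scheme needs no subsidy. The customer is served exactly when her budget reaches the lowest quote, and she then pays that quote. Stating $v$ is therefore weakly dominant for a customer who cares only about service and price. I assume that she does so.

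**Theorem 2.** *In the model of Section 2 with the move-to-front rule, suppose that price matching is used or that valuations are observed. Then:*

1. *The position strategies form a Nash equilibrium, and no group of workers can raise its total payoff by deviating jointly.*
2. *Every Nash equilibrium gives each worker exactly $\mathcal R^*/N$, and has revenue exactly $\mathcal R^*$.*

*Proof.* Under price matching, a worker's expected hourly payment on an arrival is the middle term of (4). So the proof of Theorem 1 is unchanged, and the position strategy secures $\mathcal R^*/N$ in both cases.

Under price matching, total net earnings are those of the centralized policy that offers the lowest quote. With observed valuations, they are those of the centralized policy that offers the price actually paid. In both cases (3) bounds the sum of the payoffs by $\mathcal R^*$.

If $m$ workers deviate from the position strategies, the others keep at least $(N-m)\mathcal R^*/N$. The deviators therefore get at most $m\mathcal R^*/N$. In any equilibrium, the $N$ payoffs are each at least $\mathcal R^*/N$ and sum to at most $\mathcal R^*$. ∎

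With observed valuations and unrestricted prices, workers in effect accept or decline jobs of known value. Then $\mathcal R^*$ is the largest rate at which any online admission policy creates value, so every equilibrium is efficient.

## 4. General demand

The ranking does not refer to the arrival process, and its guarantee does not need Poisson arrivals.

Suppose $M$ customers arrive at random times $0=\tau_0\le\tau_1\le\dots\le\tau_M$. When customer $m$ arrives, a public signal $S_m$ is revealed. It specifies $\tau_m$ and her class $x_m$, and may carry any information about later signals. The signals have an arbitrary joint distribution, are independent of the clocks, and are unaffected by anyone's actions. Given all signals, the valuations are independent with tails $\overline F_{x_m}$. This covers seasonal, bursty and forecastable demand. Payoffs are total expected earnings.

**Theorem 3.** *In this model, with exponential durations of mean $1/\mu$ and the move-to-front rule, each worker can secure an expected payoff, against all strategies of the others, such that these amounts sum to the optimal centralized expected revenue. This holds from any initial list. Every Nash equilibrium therefore earns at least that revenue. Under price matching or observed valuations, it earns exactly that revenue.*

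*Proof.* Choose the time unit so that $\mu=1$. For a vector $J=(J(0),\dots,J(N))$, write $\Delta J(k)=J(k)-J(k-1)$, with $\Delta J(0)=\bar v$ and $\Delta J(N+1)=0$. Call $J$ *concave* if $\Delta J$ is non-increasing on $\{0,\dots,N+1\}$. Define
$$(\mathcal T_xJ)(n)=J(n)+\varphi_x(\Delta J(n)),\qquad (GJ)(n)=(N-n)\,\Delta J(n+1).$$
The operator $\mathcal T_x$ prices one customer optimally. The matrix $G$ is the generator of the number of idle workers between arrivals. The planner's value just after customer $m$ is therefore given by $J_M=0$ and
$$J_{m-1}=\mathrm E\big[e^{(\tau_m-\tau_{m-1})G}\,\mathcal T_{x_m}J_m\ \big|\ S_1,\dots,S_{m-1}\big].$$
With $n$ workers idle at time 0, the optimum is $J_0(n)$.

Each $J_m$ is concave. Indeed,
$$\Delta\mathcal T_xJ(k)=\Delta J(k)+\varphi_x(\Delta J(k))-\varphi_x(\Delta J(k-1)),\tag{5}$$
so $\mathcal T_x$ preserves concavity by the argument in Lemma 1. Coupling two systems that differ in one worker gives
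$$\Delta e^{tG}J(k)=e^{-t}\,\mathrm E[\Delta J(k+B_k)],$$
where $B_k$ is binomial with parameters $N-k$ and $1-e^{-t}$. Since $k+B_k$ is stochastically increasing in $k$, the operator $e^{tG}$ preserves concavity too.

Describe a worker's state by her position $k$, with $k=0$ when she is busy. Define her *share* of $J$ by
$$(\Lambda J)(0)=\frac{J(0)}N,\qquad(\Lambda J)(k)=\frac{J(0)}N+\Delta J(k)\quad(k\ge1).$$
When $n$ workers are idle, the shares of all $N$ workers sum to $J(n)$.

Between arrivals her state is a Markov chain. It jumps to $1$ at rate $1$, and from $k\ge1$ to $k+1$ at rate $N-k$. Let $A$ be its generator. Then $(A\Lambda J)(0)=\Delta J(1)=(\Lambda GJ)(0)$, and for $k\ge1$,
$$(A\Lambda J)(k)=\Delta J(1)+(N-k)\Delta J(k+1)-(N-k+1)\Delta J(k)=(\Lambda GJ)(k).$$
Hence
$$e^{tA}\Lambda=\Lambda e^{tG}.\tag{6}$$

Let her quote $p_{x_m}(\Delta J_m(k))$ to customer $m$ when in position $k$. By Lemma 2 and (5), her expected earnings from this customer, plus $\Lambda J_m$ at her new state, are at least $(\Lambda\mathcal T_{x_m}J_m)(k)$. This holds with or without price matching, and it holds with equality when $k=0$.

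By (6) and backward induction, she secures $(\Lambda J_m)(k)$ from the customers after $m$. At time 0 these guarantees sum to $J_0(n)$. The statements about equilibria follow as in Theorems 1 and 2. ∎

## 5. Other ranking rules

I return to Poisson arrivals and ask whether another ranking would do.

**Definition 3 (List rule).** Fix $N$ and $\mu$. A list rule specifies, for each ordered list $s$ of idle workers:

1. for each $j\in s$, a distribution over orderings of the remaining workers when $j$ is hired;
2. for each $j\notin s$, a distribution over orderings of $s\cup\{j\}$ when $j$ finishes a job;
3. finite rates at which $s$ is spontaneously replaced by other orderings of the same workers.

These may depend on the workers' identities, but not on prices or demand.

**Theorem 4.** *Fix $N\ge2$, $\mu$, and a list rule other than move-to-front. There is a market with Poisson arrivals, observed valuations and unrestricted prices in which, from any initial list, some Nash equilibrium has revenue strictly below $\mathcal R^*$.*

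The proof shows that if no equilibrium loses revenue, the workers' continuation values must be averages of the planner's opportunity costs $d_k$. In a suitably generic market, the rule can then be read off from the coefficients.

Normalize $\mu=\lambda=\bar v=1$. Let $\mathbb F$ be the countable subfield of $\mathbb R$ generated by the probabilities and rates of the rule. The next two lemmas are proved in the Appendix.

**Lemma 3.** *There is a positive density on $[0,1]$ such that, with $\Phi(d)=\mathrm E(v-d)^+$, equation (1) has a solution $1>d_1>\dots>d_N>0$ whose entries are linearly independent over $\mathbb F$.*

Work in this market, with $v$ observed. A worker *accepts* by quoting $v$ and *declines* by quoting $\infty$. Any other quote has the same effect on the list as one of these, and earns no more.

Let $V_i$ be a function on lists, to be thought of as worker $i$'s continuation value. Let $LV_i(s)$ be its drift due to job completions and spontaneous reorderings. Let $e_{ij}$ be its expected change when $j$ is hired from $s$. For $i\in s$, put
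$$a_i=\min_{j\text{ above }i}e_{ij},\qquad b_i=\min\Big\{0,\ \min_{j\text{ below }i}e_{ij}\Big\},$$
where an empty minimum is $+\infty$. Define
$$m_i(s,v)=\begin{cases}\min\{a_i,\ \max\{v+e_{ii},\,b_i\}\},& i\in s,\\[2pt] \min\{0,\ \min_{j\in s}e_{ij}\},& i\notin s.\end{cases}$$
This is the value of the one-customer game in which $i$ maximizes her earnings plus the change in $V_i$, while the others minimize it. She secures this value with the strategy $\sigma_i$ that accepts exactly when $v+e_{ii}>b_i$. The others hold her to it by choosing the minimizer in $a_i$ or in $b_i$.

**Lemma 4.** *For each worker $i$ there are a number $\gamma_i$ and a function $V_i$ from lists to $[-\infty,\infty)$, with $V_i(\emptyset)=0$, such that:*

*(a) Whenever $V_i(s)$ is finite,*
$$\gamma_i=\mathrm E[m_i(s,v)]+LV_i(s),\tag{7}$$
*and both terms on the right are finite.*

*(b) The other workers have a pure joint strategy that holds her expected earnings over $t$ hours to at most $\gamma_it+o(t)$, uniformly over initial lists and her strategies.*

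*Proof of Theorem 4.* Suppose that, from some initial list, every Nash equilibrium in this market has revenue at least $\mathcal R^*$. I show that the rule is move-to-front.

*Step 1: The guarantees are tight.* Suppose worker $i$ uses $\sigma_i$ from a list where $V_i$ is finite. By (7), $V_i$ stays finite and she earns at least $\gamma_it-O(1)$ over $t$ hours, whatever the others do.

Call a stationary pure profile *enforceable* if each worker $i$ earns at least $\gamma_it-O(1)$ under it, from every list that it reaches from $\emptyset$. Such a profile yields a Nash equilibrium as follows. All workers accept every job until the list is first empty, and then follow the profile. The first worker to deviate is punished forever as in Lemma 4(b). A deviation at time $\tau$ replaces a continuation worth at least $\gamma_i(T-\tau)-O(1)$ by one worth at most $\gamma_i(T-\tau)+o(T)$, so it does not raise her payoff. Hence every enforceable profile earns at least $\mathcal R^*$ from $\emptyset$.

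The profile $\sigma=(\sigma_1,\dots,\sigma_N)$ is enforceable. So (3) holds with equality in each recurrent class that $\sigma$ reaches from $\emptyset$. At a list of length $n\ge1$ in such a class, a customer is therefore served exactly when $v>d_n$, for almost every $v$. Hires thus occur at a positive rate from every nonempty list in the class, so the class contains $\emptyset$. It is therefore unique; call it $\mathcal C$. All the functions $V_i$ are finite on $\mathcal C$.

Suppose some worker $i$ earns more than $\gamma_i$ per hour under $\sigma$. Let her also decline values in $(d_1,d_1+\epsilon)$ when she is the only idle worker. For small $\epsilon$, the chain is still irreducible on $\mathcal C$ and she still earns more than $\gamma_i$. The others keep their guarantees. The new profile is enforceable and earns less than $\mathcal R^*$, a contradiction. So each worker earns exactly $\gamma_i$.

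Let $u_i(s,v)\ge m_i(s,v)$ be her one-customer payoff under $\sigma$. By (7), her earning rate exceeds $\gamma_i$ by the stationary mean of $u_i-m_i$. Hence
$$u_i(s,v)=m_i(s,v)\quad\text{for all }i,\text{ all }s\in\mathcal C,\text{ and almost every }v.\tag{8}$$

*Step 2: Continuation values are averages of the $d_k$.* Fix $s\in\mathcal C$ of length $n\ge1$. Nobody accepts when $v<d_n$, so $m_i=u_i=0$ for such $v$. For a busy worker this gives $m_i(s,v)=0$ for all $v$. For an idle worker it gives $\min\{a_i,b_i\}=0$, so $b_i=0$ and $a_i\ge0$. Put $t_i=-e_{ii}\in[d_n,\infty]$. She accepts exactly when $v>t_i$, and
$$m_i(s,v)=\min\{a_i,\,(v-t_i)^+\}.\tag{9}$$

Customers with $v>d_n$ are served, so the smallest $t_i$ equals $d_n$. Let $j$ be the first listed worker with $t_j=d_n$. She is hired for all $v$ slightly above $d_n$. For $i\ne j$, equation (8) gives $0\le e_{ij}\le v-d_n$ for almost all such $v$, so $e_{ij}=0$. If $s'\in\mathcal C$ is the random list after $j$ is hired, then
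$$V_i(s)=\mathrm E[V_i(s')]+d_n\mathbf 1_{\{i=j\}}\qquad\text{for all }i.$$
Induction on $n$ now gives
$$V_i(s)=0\quad(i\notin s),\qquad V_i(s)=\sum_{k=1}^n\alpha_{ik}(s)\,d_k\quad(i\in s),\tag{10}$$
where $\alpha(s)$ is a doubly stochastic matrix with entries in $\mathbb F$. Equation (7) at the empty list then gives $\gamma_i=d_1$ for every $i$.

*Step 3: Standard lists.* Call $s$ *standard* if $s\in\mathcal C$ and $\alpha(s)$ is a permutation matrix. The empty list is standard. I claim that in a standard list, the worker $i$ in position $k$ satisfies
$$V_i(s)=d_k,\qquad LV_i(s)=(d_1-d_k)+(N-k)(d_{k+1}-d_k).\tag{11}$$

By (10), the values $V_i$ sum to $d_1+\dots+d_n$ on every list of length $n$ in $\mathcal C$. So $\sum_iu_i(s,v)=(v-d_n)^+$ almost everywhere. Comparing slopes in (8) and (9), the intervals
$$I_i=(t_i,\,t_i+a_i)\cap(0,1),\qquad i\in s,$$
are disjoint and cover $(d_n,1)$ except for endpoints.

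On $I_i$ the function $m_i$ is strictly increasing, whereas $u_i$ takes only finitely many values when $i$ is not hired. So $i$ is hired for almost every $v\in I_i$. If $I_i$ is nonempty, the lists that follow her hiring lie in $\mathcal C$, and (10) gives $t_i=V_i(s)$.

Since $s$ is standard, each nonempty $I_i$ has the form $(d_k,d_l)$, with $0\le l<k$ and $V_i(s)=d_k$. Then $\mathrm E[m_i]=\Phi(d_k)-\Phi(d_l)$. Equations (1) and (7) give
$$LV_i(s)=d_1+(N-k)d_{k+1}-(N-l)d_{l+1}.\tag{12}$$
The left side is a sum of terms $V_i(s')-d_k$, with $s'\in\mathcal C$ and non-negative weights in $\mathbb F$. By (10), it is an $\mathbb F$-linear combination of $d_1,\dots,d_N$ in which only $d_k$ can have a negative coefficient. On the right side $d_{l+1}$ has a negative coefficient; when $l=0$ this uses $N\ge2$. Linear independence forces $l=k-1$.

So all $n$ intervals $(d_k,d_{k-1})$ occur, one for each idle worker. If $j$ is listed above $i$, then $j$ must decline almost every value in $I_i$, so $t_j>t_i$. The list is therefore sorted by decreasing value, and (11) follows from (12).

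*Step 4: Identifying the rule.* Let $s$ be standard, and let $s'$ follow it by a completion or a reordering. Compare coefficients in (11). The worker who was in position $k$ has her row of $\alpha(s')$ supported on the columns $\{1,k,k+1\}$.

*Completions.* Suppose a busy worker $j$ finishes. Her equation (7) at $s$ reads $d_1=\mathrm E[V_j(s')]$. Since $d_1$ is strictly the largest of the $d_k$, we get $\alpha_{j1}(s')=1$. Column 1 is then full, so the worker who was in position 1 occupies column 2, the next occupies column 3, and so on. Thus $s'$ is standard. By Step 3, it is $s$ with $j$ placed on top. Starting from $\emptyset$, this also shows that every list is standard.

*Reorderings.* A reordering can thus send position $k$ only to $1$, $k$ or $k+1$. Any such permutation other than the identity moves one worker to the top and preserves the order of the rest. For the worker in position $k\ge2$, the rate of this move is the coefficient of $d_1$ in (11), which is $1=\mu$.

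*Hires.* Suppose the worker in position $l$ is hired, as happens for almost every $v\in(d_l,d_{l-1})$. By (8) and (9), the worker who was in position $k$ has expected value $d_k$ afterwards if $k<l$, and $d_{k-1}$ if $k>l$. By linear independence, her new position is $k$ or $k-1$, respectively, with probability one. So hires preserve the order.

The rule is therefore move-to-front. ∎

**Remark 1.** The equilibria in Theorem 4 are supported by punishments, and I do not claim that they are subgame perfect. The theorem also shows that a list rule must know $\mu$. No single list rule protects revenue in all markets and all Nash equilibria for two different mean durations.

## 6. Discussion and future directions

**Extensions.** The following hold without price matching.

1. **Private costs and menus.** Suppose a worker has her own hourly cost $c\ge0$ and her own price menu. Define $\varphi_x$ using that menu and the margin $p-c-d$. Lemma 2, without its middle term, then holds for every $q$. The case $p\ge q$ is unchanged. If $p<q$, the left side is $\varphi_x(d)-\overline F_x(q)(p-c-d')$, and the subtracted term is at most $\varphi_x(d')$ because $\overline F_x(q)\le\overline F_x(p)$ and $\varphi_x\ge0$. So she secures $1/N$ of the optimal profit of $N$ copies of herself. The platform need not know her cost.

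2. **Static prices.** Apply the previous point to the menu $\{p,\infty\}$, with $p>0$ and $c=0$. Then $d_k\le d_1<p$, so she can quote $p$ in every position. A worker who never changes her price thus earns at least $1/N$ of the revenue that this price would produce if everyone charged it. If each worker must choose one static price, every equilibrium earns at least as much as the best centrally chosen single price.

**Applicability.** The rule suits standardized services, where the platform is free to order its workers. Declining a job never changes a worker's place, and neither does logging off if it is treated as declining. The platform must be able to verify that jobs are real and that their durations are not manipulated.

The benchmark quotes one price to each customer. A planner who could show BICA customers several different prices could earn more, and I make no claim against that benchmark. Theorem 4 shows that a fixed quality ranking can lose revenue, but does not say how much.

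**Future directions.** The main restriction is the common exponential duration. It allows a worker's next promotion to be independent of whether she takes a job. It would be useful to know the best guarantee of a demand-independent ranking when durations are general or differ across classes. A second question is how much revenue must be given up if the ranking has to favor workers of higher quality.

## Appendix

### A. Proof of Lemma 3

Start with the uniform density, for which $\Phi^\circ(d)=(1-d)^2/2$. Let $d^\circ$ be a solution from Lemma 1. If $k$ were the first index with $d^\circ_k=0$, the left side of (2) would be positive and the right side zero. So every $d^\circ_k$ is positive. The right side of (2) is then positive, which gives $1>d^\circ_1>\dots>d^\circ_N>0$.

Choose smooth functions $\chi_1,\dots,\chi_N$ with disjoint compact supports in $(0,1)$, such that $\chi_k=1$ near $d^\circ_k$. The vectors whose entries are linearly dependent over $\mathbb F$ lie in countably many hyperplanes. So there are vectors $d$ with independent entries arbitrarily close to $d^\circ$. For such a $d$, set
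$$\epsilon_k=Nd_1-(N-k)d_{k+1}-\Phi^\circ(d_k),\qquad\Phi=\Phi^\circ+\sum_k\epsilon_k\chi_k.$$
As $d\to d^\circ$, each $\epsilon_k\to0$. For $d$ close enough, $\Phi''>0$ on $[0,1]$ and $d$ solves (1) for $\Phi$. Since $\Phi$ agrees with $\Phi^\circ$ near $0$ and $1$, the function $\Phi''$ is a probability density, and under it $\mathrm E(v-z)^+=\Phi(z)$ for $z\in[0,1]$. ∎

### B. Proof of Lemma 4

Fix $i$ and a discount rate $\delta>0$. Consider the equation
$$\delta V(s)=\mathrm E[m_i(s,v)]+LV(s),\tag{13}$$
where $m_i$ is computed from $V$. For a large constant $\Gamma$, the map
$$V\mapsto\frac{\Gamma V+\mathrm E[m_i]+LV}{\Gamma+\delta}$$
is monotone, and adding a constant $c$ to $V$ adds $\Gamma c/(\Gamma+\delta)$ to its image. It is therefore a contraction in the supremum norm. It preserves the bounds $0\le V\le1/\delta$, so (13) has a solution $V^\delta$ within them. Both sides can enforce $m_i$ on each arrival. Hence $V^\delta$ is the value of the game in which $i$ maximizes her discounted earnings and the others minimize them.

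Suppose the others accept every job until the list is empty, and then play optimally. Each time $i$ is hired, the list empties before any job ends with probability at least $(N+1)^{-N}$. Her expected earnings before the list empties are therefore at most $C=(N+1)^N$. Thus
$$V^\delta(s)\le V^\delta(\emptyset)+C\qquad\text{for all }s.$$
Choose $\delta_r\downarrow0$ along which $\delta_rV^{\delta_r}(\emptyset)$ converges to a number $\gamma_i$, and each difference $V^{\delta_r}(s)-V^{\delta_r}(\emptyset)$ converges to some $V_i(s)\in[-\infty,C]$.

(a) If $V_i(s)$ is finite, the left side of (13) tends to $\gamma_i$. Each $e_{ij}$ converges in $[-\infty,\infty)$, and so does $LV^{\delta_r}(s)$. The function $m_i(s,\cdot)$ is bounded above uniformly in $r$ and varies by at most 1 over $[0,1]$. So its expectation converges in $[-\infty,\infty)$ to the expectation of its limit. The two limits sum to $\gamma_i$, so both are finite. This proves (7).

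(b) Suppose the others use their stationary minimizing strategy for discount rate $\delta$. By (13), her earnings plus $V^\delta$ have drift at most $\delta V^\delta(\emptyset)+\delta C$. Over any $t$ hours her expected earnings are therefore at most
$$t\big(\delta V^\delta(\emptyset)+\delta C\big)+1/\delta.$$
Let the others use $\delta_1,\delta_2,\dots$ in successive stages, with stage $r$ lasting $r/\delta_{r+1}$ hours. The rates in parentheses tend to $\gamma_i$. The terms $1/\delta_r$ of all stages begun by time $t$ sum to $o(t)$. Her expected earnings by time $t$ are thus at most $\gamma_it+o(t)$, uniformly as claimed. ∎
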